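# The Price of Prespecifying the Witness

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized smoothing certificate can be tested by betting on a witness, a payoff whose mean is nonpositive whenever the certificate fails. The witness can be fitted to past scores, or the initial capital can be spread over a prespecified portfolio of witnesses. We ask whether a rich enough portfolio makes fitting unnecessary, and prove that it does not. For the CDF certificate at margin $\varepsilon$, the best portfolio needs $\Theta(\varepsilon^{-5/2})$ evaluations, even with infinitely many witnesses and adaptive stakes. A fitted witness needs $O(\varepsilon^{-2}\log\log(1/\varepsilon))$. We give matching bounds for every uniform grid and determine how the exponent falls from $5/2$ to $2$ as a pilot sample grows. For convex moment nulls with $k$ curved boundary directions, the optimal portfolio cost at standardized margin $\xi$ is $(k+o(1))\xi^{-2}\log(1/\xi)$. Thus the method of mixtures, which attains the iterated-logarithm rate for a mean, misses it under every prior once the null is curved.

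## 1 Introduction

Randomized smoothing certifies an input through the law of a model's score under Gaussian noise. The Neyman–Pearson (NP) certificate reads the mean of that law (Cohen et al., 2019). The variance certificate (VC) reads two moments (Schuchardt et al., 2023), and the CDF certificate reads the distribution function (Kumar et al., 2020).

Anonymous (2027) test these certificates by betting and compare two designs. E-Cert-P averages the capital of finitely many fixed bets, while E-Cert-R refits its witness by numerical projection. The designs perform alike for NP. Refitting stops earlier for VC and CDF, but its CDF projections are expensive.

An obvious response is to enlarge the portfolio. Capital concentrates on successful bets without any fitting, and for a bounded mean a suitable prior is optimal down to the leading constant (Orabona, 2026). Does some prior do the same for the other certificates?

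None does, because their nulls are curved. Two laws at distance $\varepsilon$ outside a curved null, and of order $\sqrt\varepsilon$ apart, can have their midpoint inside it. No witness is then profitable under both, so a portfolio has to finance them separately.

We prove three results.

(i) *The CDF certificate.* We determine the optimal portfolio cost up to constants, jointly in the margin, error level and grid size (§ 5).

(ii) *Curved moment nulls.* We find the exact leading constant and show that it is a dimension. A portfolio achieves the constant $\beta$ only on a part of the null's boundary of Hausdorff dimension at most $\beta$ (§ 6).

(iii) *Pilot samples.* If the portfolio is chosen after $\varepsilon^{-a}$ draws, $0\le a\le1$, the optimal exponent is $\min\{5/2,3-a\}$ (§ 7).

The table gives median costs at a fixed error level as the margin vanishes. Its last column lists upper bounds.

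| Certificate | Best portfolio | Fitted witness |
|---|---|---|
| VC; hard-label pair | $(1+o(1))\,\xi^{-2}\log(1/\xi)$ | $(2+o(1))\,\xi^{-2}\log\log(1/\xi)$ |
| CDF, $K$ cells | $(K-2+o(1))\,\xi^{-2}\log(1/\xi)$ | $(2+o(1))\,\xi^{-2}\log\log(1/\xi)$ |
| CDF, no grid | $\Theta(\varepsilon^{-5/2})$ | $O(\varepsilon^{-2}\log\log(1/\varepsilon))$ |

## 2 Related work

**Sequential certification.** Voráček (2024) uses betting confidence sequences for hard-label probabilities. The VC and CDF witnesses, and the empirical comparison behind our question, are due to Anonymous (2027). They bound the stopping time of an oracle witness and observe that their fixed CDF bank does not catch up on longer streams. They give no lower bound for portfolios.

**Mixtures and plug-in bets.** Mixing over bets goes back to Robbins (1970) and Cover (1991), and estimating the bet to Wald (1947) and Robbins & Siegmund (1974). The iterated-logarithm cost near a null is due to Farrell (1964); Agrawal & Ramdas (2025) give a nonparametric version. Waudby-Smith et al. (2025) show that universal portfolios are first-order optimal at a fixed alternative as the error level vanishes.

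The closest work is Orabona (2026), who characterizes optimal priors near the null for a single scalar payoff. Saha & Ramdas (2026) construct both plug-in bets and mixtures for robust nulls, and a recent preprint (arXiv:2612.49406) studies the consistency of mixtures. Clerico (2026) shows that predictable affine bets form a complete class under finitely many conditional constraints. In coding, plug-in rules can be worse than mixtures (Grünwald & de Rooij, 2005). Our separation goes the other way, and we know of no earlier one that holds against every prior on witnesses.

**Borrowed tools.** Caps of width $\sqrt\varepsilon$ are classical in polyhedral approximation (Dudley, 1974). Midpoint arguments also bound facet counts (Kaibel & Weltge, 2015). The entropy of monotone functions goes back to Birman & Solomjak (1967). The almost-everywhere form of § 6 is modeled on Rissanen (1984). Our fitted tests use standard sample splitting and serve as comparators.

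## 3 Portfolios as sequential tests

Scores $X_1,X_2,\dots\in[0,1]$ are i.i.d. with law $P$ and CDF $F_P$. Fix a normalized radius $\rho>0$, a threshold $\tau\in(0,1)$ and a level $\alpha\le1/20$. Write $T(p)=T_\rho(p)=\Phi(\Phi^{-1}(p)+\rho)$, where $\Phi$ is the standard normal CDF. The CDF certificate on $K$ equal cells is

$$\mathrm{Cert}_K(P)=\int\{1-T(F_P)\}\,d\nu,\qquad \nu=\frac1K\sum_{i=1}^{K-1}\delta_{i/K}.\tag{1}$$

For $K=\infty$, let $\nu$ be Lebesgue measure on $[0,1)$. The null is $H=\{Q:\mathrm{Cert}_K(Q)\le\tau\}$. The other nulls appear in § 6.

A *witness* is a bounded measurable $u$ with $\mathbb E_Qu\le0$ for all $Q\in H$. A *bet* is a measurable $e\ge0$ with $\mathbb E_Qe\le1$ for all $Q\in H$. For each of our nulls, all bets are bounded by one constant $B\ge1$. Here $B=1/\tau$ works, because a certificate never exceeds the mean, so $\tau\delta_x+(1-\tau)\delta_0\in H$ for every $x$.

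**Portfolios.** A *portfolio* has capital

$$\mathcal K_t=\int\prod_{s\le t}e_{s,\omega}(X_s)\,\pi(d\omega),$$

where $\pi$ is any probability measure on *accounts* $\omega$ and the factors are jointly measurable. Each account has one of two forms.

- *Single-witness:* $e_{s,\omega}=1+\lambda_{s,\omega}u_\omega$, with a fixed witness and arbitrary predictable stakes $\lambda_{s,\omega}\ge0$ that keep the factor nonnegative.
- *Scheduled:* $e_{1,\omega},e_{2,\omega},\dots$ is any sequence of bets fixed before sampling.

This class contains E-Cert-P, every mixture of constant bets, and fixed-share switching among bets (Herbster & Warmuth, 1998). We compare it with *one-look mixtures*. There each account waits a fixed number of draws, uses them to select a bet, and repeats that bet thereafter.

**Cost.** The test certifies at $t_\alpha=\inf\{t:\mathcal K_t\ge1/\alpha\}$. Both kinds of capital are nonnegative supermartingales under $H$, so Ville's inequality gives level $\alpha$. We measure cost by the median

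$$N(P)=\inf\{t:\mathbb P_P(t_\alpha\le t)\ge1/2\}.$$

Since $\mathbb E_Pt_\alpha\ge N(P)/2$, our lower bounds also apply to means, up to a factor of two.

## 4 Incompatible alternatives

Call two laws *incompatible* if their average lies in $H$. All our portfolio lower bounds follow from the next statement.

**Proposition 1** (Incompatible laws split the capital)**.** *Let $P_1,\dots,P_M$ be pairwise incompatible, let $n\ge1$, and put $r_n=3\log_2(2Bn)$. For every portfolio there are weights $w_j\ge0$ with $\sum_jw_j\le r_n$, and events $E_{j,t}$ determined by $X_1,\dots,X_t$, such that for all $j$ and $t\le n$,*

$$\mathbb P_{P_j}(t_\alpha\le t)\le6\alpha+\mathbb P_{P_j}(E_{j,t}),\qquad \sup_{Q\in H}\mathbb P_Q(E_{j,t})\le2\alpha w_j.$$

*Proof.* A single-witness account is *live* for $j$ if $\mathbb E_{P_j}u_\omega>0$. By incompatibility, this holds for at most one $j$.

For a scheduled account, put $a_{s,j}=\mathbb E_{P_j}e_s-1$ and $A_{t,j}=\sum_{s\le t}a_{s,j}$. Call it live for $j$ if $A_{t,j}>1$ for some $t\le n$. To count these indices, let

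$$G_{t,j}=\sum_{s\le t}(a_{s,j})_+,\qquad G_t=\sum_jG_{t,j}.$$

Incompatibility gives $a_{s,i}+a_{s,j}\le0$ for $i\ne j$. In each round, therefore, at most one index gains, and every other index loses at least as much. Hence $G_n\le Bn$ and $A_{t,j}\le2G_{t,j}-G_t$.

If $A_{t,j}>1$, then $G_t\in[2^i,2^{i+1})$ for an integer $0\le i\le\log_2(Bn)$, and $G_{t,j}>2^{i-1}$. At the last time $t\le n$ with $G_t<2^{i+1}$, at most three indices satisfy $G_{t,j}>2^{i-1}$. Summing over $i$, the account is live for at most $r_n$ indices.

Let $w_j$ be the $\pi$-mass of the accounts live for $j$, so that $\sum_jw_j\le r_n$. Let $E_{j,t}$ be the event that their contribution to the capital reaches $1/(2\alpha)$ by time $t$. Ville's inequality under $Q$ gives the second claim.

Under $P_j$, each remaining single-witness account is a supermartingale. Each remaining scheduled account becomes one after multiplication by $\exp(-A_{t,j})$, which is at least $1/3$ for $t\le n$. The total contribution of the remaining accounts is thus at most three times a nonnegative supermartingale with initial value at most one. It reaches $1/(2\alpha)$ by time $n$ with probability at most $6\alpha$. Certification requires one of the two contributions to reach $1/(2\alpha)$. ∎

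## 5 The CDF certificate

Here and in § 7 and § A, the positive constants $c,C,c_1,c_2,\varepsilon_0$ depend only on $\rho$ and $\tau$. Define

$$N_\varepsilon=\sup\{N(P):\mathrm{Cert}_K(P)\ge\tau+\varepsilon\},$$

$$J_*=\min\{K,\varepsilon^{-1/2}\},\qquad h_K(\varepsilon)=J_*\Big(1+\log\frac1{J_*\sqrt\varepsilon}\Big).$$

**Theorem 2** (Optimal portfolio cost)**.** *Let $3\le K\le\infty$ with $1-1/K>\tau$. The following hold for all $\varepsilon\le\varepsilon_0$ and $\alpha\le1/20$.*

*(i) Every portfolio has $N_\varepsilon\ge c\,\varepsilon^{-2}\{\log(1/\alpha)+h_K(\varepsilon)\}$.*

*(ii) Some mixture of constant bets, independent of $\varepsilon$ and $\alpha$, has $N_\varepsilon\le C\varepsilon^{-2}\{\log(1/\alpha)+h_K(\varepsilon)\}$.*

*(iii) Some one-look mixture, independent of $\varepsilon$ and $\alpha$, has $N_\varepsilon\le C\varepsilon^{-2}\{\log(1/\alpha)+\log\log(1/\varepsilon)\}$.*

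For $K\ge\varepsilon^{-1/2}$ we have $h_K(\varepsilon)=\varepsilon^{-1/2}$, which gives the exponent $5/2$. The lower bound applies even to portfolios tuned to a known margin. It uses the following family, constructed in § A.1. The upper bounds are proved in § A.2–§ A.4.

**Proposition 3** (Many incompatible score laws)**.** *Let $1\le J\le(K-1)/2$ be an integer, $0<\eta\le1/2$ and $\varepsilon\le\varepsilon_0$. There are pairwise incompatible laws $P_1,\dots,P_M$ with $\mathrm{Cert}_K(P_j)=\tau+\varepsilon$, and laws $Q_j\in H$, such that*

$$M\ge\Big(\frac{c_1\eta}{J\sqrt\varepsilon}\Big)^J,\qquad\chi^2(P_j\|Q_j)\le C\varepsilon^2,\qquad\chi^2(P_j\|P_1)\le C\eta^2.$$

*Proof of Theorem 2(i).* For use in § 7, allow the portfolio to depend measurably on a pilot of $m\ge0$ draws and to run on the draws that follow. We may assume that $n=N_\varepsilon$ is finite.

Apply Prop. 1 to the laws of Prop. 3, conditionally on the pilot. The weights are now functions of the pilot, and some $j$ has $\mathbb E_{P_1}w_j\le r_n/M$. The event $E_{j,n}$ has probability at least $1/2-6\alpha\ge1/5$ under $P_j^{\otimes(m+n)}$. Under $P_1^{\otimes m}\otimes Q_j^{\otimes n}$ it has probability at most $2\alpha r_n/M$. By Cauchy–Schwarz,

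$$\frac1{25}\le\frac{2\alpha r_n}{M}\exp(Cm\eta^2+Cn\varepsilon^2).$$

Since $\log n\le n\varepsilon^2+2\log(1/\varepsilon)$, we have $\log r_n\le n\varepsilon^2+\log\log(1/\varepsilon)+C$. Therefore

$$Cn\varepsilon^2\ge\log\frac1\alpha+J\log\frac{c_1\eta}{J\sqrt\varepsilon}-Cm\eta^2-\log\log\frac1\varepsilon-C.\tag{2}$$

Take $m=0$, $\eta=1/2$ and $J=\max\{1,\lfloor c_2J_*\rfloor\}$, where $c_2=\min\{1/3,c_1/6\}$. If $c_2J_*\ge1$, the second term on the right is at least $c_2h_K(\varepsilon)/2$. Otherwise $J=1$ and $J_*<1/c_2$, and that term is again at least $c\,h_K(\varepsilon)$ for small $\varepsilon$. Finally, $h_K(\varepsilon)\ge\frac12\log(1/\varepsilon)$, so the last two terms are absorbed. ∎

**Finite banks.** For $K=\infty$ the family has $M\ge\exp(c/\sqrt\varepsilon)$ members. Given fewer than $M$ witnesses, some $P_j$ makes all of them unprofitable. Any strategy confined to those witnesses certifies this law with probability at most $\alpha$, however long it runs.

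## 6 Curved moment nulls

Let $\phi:[0,1]\to\mathbb R^{k+1}$ be bounded and measurable, let $\Theta$ be the closed convex hull of its range, and put $\theta_P=\mathbb E_P\phi$. Consider

$$H=\{Q:\psi(\theta_Q)\le0\},$$

where $\psi:\Theta\to\mathbb R$ is convex and continuous, and $\psi(\theta_{Q_0})<0$ for some law $Q_0$. Bets are uniformly bounded, since $B^{-1}\delta_x+(1-B^{-1})Q_0\in H$ for all $x$ once $B$ is large.

Call $b\in\operatorname{int}\Theta$ *curved* if $\psi(b)=0$, $\psi$ is $C^2$ near $b$, and $\nabla^2\psi(b)$ is positive definite on $\nabla\psi(b)^\perp$. Convexity gives $\nabla\psi(b)\ne0$, so the curved points form a $k$-dimensional surface. The nulls tested by Anonymous (2027) are the following, with $\kappa=\sqrt{\exp(\rho^2)-1}$.

| Null | $\phi(x)$ | $\psi(\theta)$ | $k$ |
|---|---|---|---|
| NP | $x$ | $\theta-T(\tau)$ | $0$ |
| VC | $(x,x^2)$ | $\theta_1-\kappa\sqrt{\theta_2-\theta_1^2}-\tau$ | $1$ |
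| Hard-label pair | $(\mathbf 1\{x=1\},\mathbf 1\{x=0\})$ | $\theta_1-T_{2\rho}(\theta_2)$ | $1$ |
| CDF | $(\mathbf 1\{x\le i/K\})_{i<K}$ | $K^{-1}\sum_i\{1-T(\theta_i)\}-\tau$ | $K-2$ |

In each case, every zero of $\psi$ in $\operatorname{int}\Theta$ is curved. The condition is vacuous for NP. It follows from $T''<0$ in the last two rows. For VC, with $V=\theta_2-\theta_1^2$, the Hessian is the positive definite matrix $\kappa V^{-1/2}\operatorname{diag}(1,0)+\frac\kappa4V^{-3/2}\nabla V\nabla V^\top$.

Near a curved point, define the margin, the standardized margin and the normalized cost by

$$\varepsilon_P=\psi(\theta_P),\qquad\xi_P=\frac{\varepsilon_P}{s_P},\qquad R(P)=\frac{\xi_P^2\,N(P)}{\log(1/\xi_P)},$$

where $s_P^2=\operatorname{Var}_P\langle\nabla\psi(\theta_P),\phi\rangle$. A sequence $P_i$ *approaches* a set $S$ if $0<\varepsilon_{P_i}\to0$, $\operatorname{dist}(\theta_{P_i},S)=O(\varepsilon_{P_i})$ and $\liminf s_{P_i}>0$.

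**Theorem 4** (The leading constant is a dimension)**.** *Fix $\alpha\le1/20$.*

*(i) For every portfolio and $\beta\ge0$, the curved points approached by some sequence with $\liminf R(P_i)\le\beta$ form a set of Hausdorff dimension at most $\beta$.*

*(ii) For every nonempty compact set $S$ of curved points, some mixture of constant bets satisfies $\limsup R(P_i)\le\overline{\dim}\,S\le k$ along every sequence approaching $S$. Here $\overline{\dim}$ is upper box dimension.*

*(iii) For every such $S$, some one-look mixture satisfies $N(P_i)\le(2+o(1))\,\xi_{P_i}^{-2}\log\log(1/\xi_{P_i})$ along every sequence approaching $S$.*

The proof is in § B. Let $k\ge1$ and take $\beta\uparrow k$ in (i). For every portfolio and almost every curved point, all approaching sequences then have $\liminf R(P_i)\ge k$. Part (ii) attains this constant. Taking $\beta=0$ shows that a portfolio has iterated-logarithm cost only on a set of dimension zero.

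The usual regret $\frac{k+1}2\log t$ for $k+1$ parameters would suggest the constant $2(k+1)$. The true constant is smaller because the stake costs only an iterated logarithm, and the other $k$ parameters need only precision $\sqrt\xi$.

## 7 Pilot samples

A *piloted portfolio* spends $m$ draws without betting and then runs a portfolio chosen measurably from them. Its cost includes the pilot.

**Theorem 5** (Pilot size and cost)**.** *Let $K=\infty$, fix $\alpha\le1/20$ and $a\in[0,1]$, and put $m=\lceil\varepsilon^{-a}\rceil$. As $\varepsilon\to0$, the least value of $N_\varepsilon$ over piloted portfolios is*

$$\varepsilon^{-\min\{5/2,\;3-a\}+o(1)}.$$

*Proof of the lower bound.* For $a<1$, use (2) with

$$J=\big\lfloor c\min\{\varepsilon^{-1/2},(m\varepsilon)^{-1}\}\big\rfloor,\qquad\eta=3J\sqrt\varepsilon/c_1.$$

For small $c$ we have $\eta\le1/2$ and $Cm\eta^2\le J/2$. The second term in (2) equals $J\log3$, and $J$ grows as a power of $1/\varepsilon$. Hence $N_\varepsilon\ge cJ\varepsilon^{-2}$.

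For $a=1$, compare $P_1$ with $Q_1$. Cauchy–Schwarz gives $1/4\le\alpha\exp(CN_\varepsilon\varepsilon^2)$ for any level-$\alpha$ test. ∎

The upper bound is in § A.5. A pilot shorter than $\varepsilon^{-1/2}$ leaves the exponent unchanged. One of length $\varepsilon^{-1}$, a vanishing fraction of the total cost, removes the polynomial penalty.

## 8 Conclusion

For a flat null only the stake is unknown, and a prior adapts to it at iterated-logarithm cost. For a curved null the witness is unknown too, and no prior adapts to it that cheaply. Each curved direction costs a portfolio $\frac12\log(1/\xi)$ in log-capital, and the full CDF certificate costs order $\varepsilon^{-1/2}$. Tuning the stakes does not remove this cost, but letting each account choose its witness once from the data does.

## A Proofs for the CDF certificate

### A.1 Proof of Prop. 3

Write $|\nu|=1-1/K$. Split the support of $\nu$ in $[0,1)$ into consecutive blocks $I_1,\dots,I_{2J}$ of equal mass at least $1/(6J)$, followed by a possibly empty remainder. For finite $K$, use $\lfloor(K-1)/(2J)\rfloor$ points per block. For $K=\infty$, use left-closed intervals of length $1/(2J)$.

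**The laws.** For $y\in[\frac14,\frac14+\eta]^J$, set

$$v_y=\frac{2i-1-y_i}{2J}\ \text{ on }I_{2i-1},\qquad v_y=\frac{2i-1+y_i}{2J}\ \text{ on }I_{2i},$$

and $v_y=1$ on the remainder. This function takes values in $[0,1]$ and rises by at least $1/(8J)$ between successive pieces. Its $\nu$-average $\bar v$ does not depend on $y$.

The number $g_0=1-\tau/|\nu|$ is bounded away from $0$ and $1$, uniformly over admissible $K$. Put $a_0=\frac14\min\{g_0,1-g_0\}$ and

$$F_y=T^{-1}\big(g_0-\varepsilon/|\nu|+a_0(v_y-\bar v)\big).$$

For small $\varepsilon$, all values of $F_y$ lie in a fixed compact subinterval of $(0,1)$. On a neighborhood of that interval, $c\le T'\le C$ and $T''\le-c$.

Let $P_y$ be the law with atoms at the left endpoints of the pieces and at $1$ whose CDF equals $F_y$ $\nu$-almost everywhere. Then (1) gives $\mathrm{Cert}_K(P_y)=\tau+\varepsilon$.

**Divergences.** There are at most $2J+2$ atoms. Each has mass at least $c/J$, and changing $y$ changes each mass by at most $C\eta/J$. Thus $\chi^2(P_y\|P_{y'})\le C\eta^2$.

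The first and last atoms have mass at least $c$. Obtain $Q_y$ by moving mass $C\varepsilon$ from the last to the first. This raises $F_y$ by $C\varepsilon$, so $Q_y\in H$ for a suitable $C$. It also gives $\chi^2(P_y\|Q_y)\le C\varepsilon^2$.

**Incompatibility.** Strong concavity of $T$ on the compact interval gives

$$\mathrm{Cert}_K\Big(\frac{P_y+P_{y'}}2\Big)\le\tau+\varepsilon-c\int(F_y-F_{y'})^2\,d\nu\le\tau+\varepsilon-c\,\frac{\|y-y'\|^2}{J^3}.$$

The laws are therefore incompatible when $\|y-y'\|\ge r:=CJ^{3/2}\sqrt\varepsilon$. Take a maximal $r$-separated subset of the cube. Balls of radius $r$ around its points cover the cube, and each has volume at most $(5r/\sqrt J)^J$. The subset thus has at least $(\eta\sqrt J/(5r))^J$ points. ∎

### A.2 Tangent witnesses

With $z=\Phi^{-1}(v)$, we have $T'(v)=\exp(-\rho z-\rho^2/2)$ and $|T''(v)|=\rho T'(v)/\Phi'(z)$. Thus $T'$ decreases to $T'(1)=0$, $\int_0^1T'^2=\exp(\rho^2)$, and $T'(v)=v^{-o(1)}$ as $v\to0$. Using Cauchy–Schwarz and $\Phi'(z)\ge c\,v(1-v)$, we obtain

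$$vT'(v)^2\le\exp(\rho^2),\qquad T(v)\le C\sqrt v,\qquad|T''(v)|\le\frac{C\,T'(v)}{v(1-v)}.\tag{3}$$

The gap between $T$ and its tangent at $q$ is

$$D(p,q)=T(q)+T'(q)(p-q)-T(p)=\int_p^q(v-p)|T''(v)|\,dv\ge0.$$

A *tangent* is a measurable $q:[0,1)\to(0,1]$ bounded away from zero. It need not be monotone. Following Anonymous (2027), associate with it

$$u_q(x)=\int\big\{1-T(q(s))-T'(q(s))\,(\mathbf 1\{x\le s\}-q(s))\big\}\,\nu(ds)-\tau.$$

Since $\mathbb E_Pu_q=\mathrm{Cert}_K(P)-\tau-\int D(F_P,q)\,d\nu$, this is a witness.

Let $\varepsilon\le1$ and $A\ge1$, and suppose $\mathrm{Cert}_K(P)\ge\tau+\varepsilon$. Call $q$ *$(\varepsilon,A)$-good* for $P$ if

$$\int D(F_P,q)\,d\nu\le\frac\varepsilon2,\qquad\int\frac{F_P}q\,d\nu\le A,\qquad\sup T'(q)\le\frac A\varepsilon.\tag{4}$$

**Lemma 6** (Growth at a good tangent)**.** *Put $V=2+2A\exp(\rho^2)$ and $\lambda=\varepsilon/(4V)$. The last condition in (4) makes $1+\lambda u_q$ a bet. If all three hold and $\Lambda\ge1$, then with probability at least $0.9$, repeating this bet gains log-capital $\Lambda$ within $\lceil2560V\Lambda\varepsilon^{-2}\rceil$ draws.*

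*Proof.* Write $u_q=d-W$ with $W(x)=\int T'(q(s))\mathbf 1\{x\le s\}\,\nu(ds)$. Since $0\le T(q)-qT'(q)\le1$, the constant $d$ satisfies $|d|\le1$. Hence $|u_q|\le2A/\varepsilon$ and $|\lambda u_q|\le1/4$.

Cauchy–Schwarz and (3) give $\mathbb E_PW^2\le\int T'(q)^2F_P\,d\nu\le A\exp(\rho^2)$, so $\mathbb E_Pu_q^2\le V$. For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$ and $|\log(1+x)|\le2|x|$. Each log-factor therefore has mean at least

$$\mu=\lambda\varepsilon/2-\lambda^2V=\varepsilon^2/(16V)$$

and variance at most $4\mu$. By Chebyshev's inequality, a sum of $t$ log-factors falls below $t\mu/2$ with probability at most $16/(t\mu)$. Take $t\mu\ge160\Lambda$. ∎

### A.3 Proof of Theorem 2(ii)

For each $\varepsilon\le1$, we construct a bank of $\exp(Ch_K(\varepsilon))$ tangents containing a good one for every law of margin at least $\varepsilon$. Define

$$\zeta(p)=\sqrt p+\int_0^p\sqrt v\,|T''(v)|\,dv.$$

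We have $|T''(v)|\le Cv^{-5/4}$ on $(0,\frac12]$, and $|T''|$ is integrable on $[\frac12,1)$. So $\zeta$ is continuous and strictly increasing on $[0,1]$, with $\zeta(p)\le Cp^{1/4}$. For $p\le v\le q$, we have $v-p\le2\sqrt v(\sqrt q-\sqrt p)$. Consequently

$$D(p,q)\le2(\sqrt q-\sqrt p)\int_p^q\sqrt v\,|T''(v)|\,dv\le\tfrac12\{\zeta(q)-\zeta(p)\}^2.\tag{5}$$

Let $\delta=\sqrt\varepsilon/2$. There is a family of $\exp(Ch_K(\varepsilon))$ nonnegative functions such that every nondecreasing $f:[0,1)\to[0,\zeta(1)]$ has a member $g$ with $g\ge f$ $\nu$-almost everywhere and $\|g-f\|_{L_2(\nu)}\le\delta$. We check this in two cases.

- If $K\le\varepsilon^{-1/2}$, round $f$ up to a multiple of $\delta$ at each grid point. There are at most $\binom{K+\lceil\zeta(1)/\delta\rceil}{K}\le\{C/(K\sqrt\varepsilon)\}^K$ outcomes.
- Otherwise use van der Vaart & Wellner (1996, Theorem 2.7.5). It states that, under any probability measure, the monotone functions into $[0,1]$ are covered by $\exp(C/\delta)$ brackets of $L_2$-width $\delta$, with $C$ universal. Rescale and take the upper ends.

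For each $g$, set $q=\zeta^{-1}(\min\{g+\delta,\zeta(1)\})$. Since $\zeta(q)\ge\delta$, we have $q\ge c\varepsilon^2$, and (3) gives $T'(q)\le C/\varepsilon$. For the member corresponding to $f=\zeta(F_P)$, we also have $q\ge F_P$ and $\|\zeta(q)-\zeta(F_P)\|_{L_2(\nu)}\le\sqrt\varepsilon$. By (5), this tangent is $(\varepsilon,C)$-good.

For $l\ge1$, divide weight $1/\{l(l+1)\}$ evenly over the bank for margin $2^{-l}$, using the stake of Lemma 6. Given $\varepsilon$, choose $l$ with $\varepsilon/2<2^{-l}\le\varepsilon$. A good account in this bank certifies alone once its log-capital reaches

$$\log(1/\alpha)+\log\{l(l+1)\}+Ch_K(2^{-l})\le\log(1/\alpha)+Ch_K(\varepsilon).$$

Lemma 6 completes the proof. ∎

### A.4 Proof of Theorem 2(iii)

After $m$ draws, let $q(s)=(1+\#\{i\le m:X_i\le s\})/(m+2)$, and put $q_0=1/(m+2)$. Fix $s$ and write $p=F_P(s)$.

For $Z\sim\mathrm{Bin}(m,p)$, we have $p\,\mathbb E[1/(Z+1)]\le1/(m+1)$. Both $\mathbb E[p/q]$ and $\mathbb E[(1-p)/(1-q)]$ are therefore at most $(m+2)/(m+1)$. By Jensen's inequality, the binary relative entropy satisfies $\mathbb E\,\mathrm{kl}(p,q)\le1/(m+1)$.

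Split the integral defining $D$ at $q_0$. The part below $q_0$ is at most $D(0,q_0)\le T(q_0)$. By (3), the rest is at most

$$C\,T'(q_0)\int_p^q\frac{v-p}{v(1-v)}\,dv=C\,T'(q_0)\,\mathrm{kl}(p,q).$$

Hence $\mathbb E\int D(F_P,q)\,d\nu\le C\sqrt{q_0}$.

Take $m=\lceil C\varepsilon^{-2}\rceil$, with $C$ large enough to make this at most $\varepsilon/20$. Then $T'(q)\le C/\varepsilon$ always. By Markov's inequality, the first two conditions in (4) each hold with probability at least $0.9$ when $A\ge20$. So $q$ is $(\varepsilon,C)$-good with probability at least $0.8$.

Give weight $1/\{l(l+1)\}$ to the account that does this for margin $2^{-l}$ and then bets as in Lemma 6. Choose $l$ as in § A.3. With probability at least $0.72$, this account certifies within $C\varepsilon^{-2}\log\{l(l+1)/\alpha\}$ draws, including its wait. ∎

### A.5 Upper bound in Theorem 5

For $a\le1/2$, ignore the pilot and use Theorem 2(ii). For $a>1/2$, work on the grid $K=\lceil2/\varepsilon\rceil$. The integrand in (1) is monotone, so

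$$\mathrm{Cert}_K\le\mathrm{Cert}_\infty\le\mathrm{Cert}_K+1/K.$$

Grid witnesses are thus valid for the original null, and the grid margin is at least $\varepsilon/2$.

Put $L=T'(\varepsilon^3)=\varepsilon^{-o(1)}$ and $\gamma=c\,m\varepsilon/L\le1$. Partition $[\varepsilon^3,1-\varepsilon^3]$ into $J\le C\gamma^{-1}\log(1/\varepsilon)$ *inner* intervals, on each of which $\log\{v/(1-v)\}$ varies by at most $\gamma$. Two end intervals complete a partition of $[0,1]$.

On an inner interval $I$, both $v$ and $v(1-v)$ vary by a factor of at most three, and $|I|\le\gamma\sup_Iv(1-v)$. By (3),

$$|I|\sup_I|T''|\le C\gamma L,\qquad\sup_I|T''|\le CL\varepsilon^{-3}.\tag{6}$$

**The bank.** A *description* partitions the grid into consecutive, possibly empty runs, one for each interval. It also assigns to each run a multiple $z$ of $\varepsilon^3$ in $[0,1]$. The logarithm of the number of descriptions is at most $CJ\log(1/\varepsilon)=\varepsilon^{a-1-o(1)}$.

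A description and the pilot's empirical law $\widehat P$ define a tangent. On the run of an inner interval $I$ with first point $s_0$, let $q(s)$ be the point of $\bar I$ nearest to $z+\widehat P((s_0,s])$. On the lower and upper end runs, let $q=\varepsilon^3$ and $q=1$, respectively. Every such tangent has $T'(q)\le L$.

**A good member.** Consider the description whose runs record the interval containing $F_P(s)$, and whose $z$ rounds $F_P(s_0)$ down. Its tangent satisfies $F_P\le3q$.

On an inner run, $\mathbb E\{q(s)-F_P(s)\}^2\le|I|/m+\varepsilon^6$. On an end run, $D(F_P,q)\le T(\varepsilon^3)$. Taylor's theorem and (6) give

$$\mathbb E\int D(F_P,q)\,d\nu\le CL(\gamma/m+\varepsilon^3)+T(\varepsilon^3)\le\varepsilon/40$$

when $\varepsilon$ and the constant in $\gamma$ are small. This tangent is therefore $(\varepsilon/2,3)$-good with probability at least $0.9$.

Mix uniformly over all descriptions. By Lemma 6, with probability at least $0.81$ the test certifies within $m+C\varepsilon^{-2}\{\log(1/\alpha)+\varepsilon^{a-1-o(1)}\}$ draws. ∎

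## B Proofs for curved moment nulls

Constants here may depend on the null and on the compact sets and fixed parameters in use.

### B.1 Proof of Theorem 4(i)

**Local geometry.** By continuity, each curved point is the center of a closed ball $U\subset\operatorname{int}\Theta$, with $\psi$ of class $C^2$ near $U$, that has the following property for some $c_0>0$. If $\theta,\theta'\in U$ and $|\langle\nabla\psi(\theta'),v\rangle|\le c_0\|v\|$, then $v^\top\nabla^2\psi(\theta)v\ge c_0\|v\|^2$. The interiors of countably many such balls cover the curved points. Fix one ball $U$.

Take two points of $U$ at which $0<\psi\le\varepsilon$, and suppose their difference $v$ satisfies $\|v\|\ge\sqrt{8\varepsilon/c_0}$. By the mean value theorem, $|\langle\nabla\psi,v\rangle|\le\varepsilon$ somewhere between them. For small $\varepsilon$, the Hessian bound thus holds along the whole segment. At the midpoint, $\psi\le\varepsilon-c_0\|v\|^2/8\le0$. Any two laws with these moment vectors are incompatible.

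**Counting fast laws.** Fix an integer $A\ge1$ and numbers $\beta<\beta'<\beta''$. Let

$$\mathcal P_\varepsilon=\{P:\theta_P\in U,\ s_P\ge1/A,\ \varepsilon/2<\varepsilon_P\le\varepsilon,\ R(P)\le\beta'\}.$$

The estimates below are uniform over this class as $\varepsilon\to0$. In particular, $\xi_P\asymp\varepsilon$ and $N(P)\le n:=\lceil\varepsilon^{-3}\rceil$.

For $P\in\mathcal P_\varepsilon$, put $g=\langle\nabla\psi(\theta_P),\phi-\theta_P\rangle/s_P$. This function is uniformly bounded, with mean zero and variance one. Define $dQ=(1-\lambda g)\,dP$ with $\lambda=\xi_P+C\xi_P^2$. Taylor's theorem gives

$$\psi(\theta_Q)=\varepsilon_P-\lambda s_P+O(\lambda^2),$$

so $Q\in H$ for large $C$ and small $\varepsilon$.

Under $P$, the log-likelihood ratio $-\log(1-\lambda g)$ has mean $(\frac12+o(1))\xi_P^2$ and variance $O(\xi_P^2)$. Its sum over $t=N(P)$ draws has mean at most $(\beta'/2+o(1))\log(1/\varepsilon)$ and variance $O(\log(1/\varepsilon))$. By Chebyshev's inequality, the sum exceeds $(\beta''/2)\log(1/\varepsilon)$ with probability $o(1)$. Every event $E$ determined by these draws therefore satisfies

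$$\mathbb P_P(E)\le o(1)+\varepsilon^{-\beta''/2}\,\mathbb P_Q(E).$$

Apply Prop. 1 to pairwise incompatible $P_1,\dots,P_M\in\mathcal P_\varepsilon$, with $E=E_{j,N(P_j)}$. We obtain $1/5\le o(1)+2\alpha w_j\varepsilon^{-\beta''/2}$. Hence $w_j\ge\varepsilon^{\beta''/2}$ for small $\varepsilon$, and

$$M\le r_n\varepsilon^{-\beta''/2}\le C\varepsilon^{-\beta''/2}\log(1/\varepsilon).$$

By the local geometry and a maximal separated set, this many balls of radius $C\sqrt\varepsilon$ cover the moment vectors of $\mathcal P_\varepsilon$.

**Dimension.** Suppose $b\in\operatorname{int}U$ is approached by a sequence with $\liminf R(P_i)\le\beta$ and $\liminf s_{P_i}>1/A$. Since $\|\theta_{P_i}-b\|=O(\varepsilon_{P_i})$, the point $b$ lies in one of the doubled balls for infinitely many scales $\varepsilon=2^{-l}$.

For $d>\beta''$, the $d$th powers of the diameters of these balls, over scales $l\ge l_0$, sum to at most

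$$C\sum_{l\ge l_0}l\,2^{-l(d-\beta'')/2},$$

which tends to zero as $l_0\to\infty$. The set of such $b$ thus has Hausdorff dimension at most $\beta''$. Take the countable union over $U$ and $A$, then let $\beta''\downarrow\beta$. ∎

### B.2 Proof of Theorem 4(ii) and (iii)

For $b\in S$, convexity makes $u_b=\langle\nabla\psi(b),\phi-b\rangle$ a witness. Set

$$\lambda_l=\exp(-l/\log l),\qquad\delta_l=\sqrt{\lambda_l}/l,\qquad p_l\propto\frac1{l\log^2l}\qquad(l\ge l_0).$$

Here $\sum_lp_l=1$, and $l_0\ge3$ is large enough that $|\lambda_lu_b|\le1/2$ for all $b\in S$. Let $S_l\subset S$ be a smallest $\delta_l$-net of $S$.

Let $P$ run through a sequence approaching $S$. Since $\lambda_{l+1}/\lambda_l\to1$, we can choose $l$ with $\lambda_l\sim\varepsilon_P/s_P^2$. Then $\delta_l^2=o(\varepsilon_P)$, and

$$\log(1/p_l)\sim\log\log(1/\xi_P),\qquad\log|S_l|\le\big(\tfrac12\overline{\dim}\,S+o(1)\big)\log(1/\xi_P).$$

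Suppose $b\in S$ satisfies $\|b-\theta_P\|^2=o(\varepsilon_P)$. Taylor's theorem gives $\mathbb E_Pu_b\sim\varepsilon_P$ and $\mathbb E_Pu_b^2\sim s_P^2$. So $\log(1+\lambda_lu_b)$ has mean $(\frac12+o(1))\xi_P^2$ and variance $O(\xi_P^2)$. For any $\Lambda\to\infty$, Chebyshev's inequality shows that this bet gains log-capital $\Lambda$ within

$$(2+o(1))\,\Lambda\,\xi_P^{-2}\tag{7}$$

draws, with probability tending to one.

For (ii), give weight $p_l/|S_l|$ to the constant bet $1+\lambda_lu_b$ for every $l$ and $b\in S_l$. Some $b\in S_l$ lies within $\delta_l+O(\varepsilon_P)$ of $\theta_P$. Apply (7) with $\Lambda=\log\{|S_l|/(\alpha p_l)\}$.

For (iii), account $l$ has weight $p_l$ and waits $\lceil\lambda_l^{-2}\rceil$ draws. It selects the point $b\in S_l$ nearest to their empirical moment vector $\widehat\theta$, and then repeats $1+\lambda_lu_b$. With probability tending to one, $\|\widehat\theta-\theta_P\|\le\varepsilon_P^{3/4}$, and then

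$$\|b-\theta_P\|\le2\varepsilon_P^{3/4}+\delta_l+O(\varepsilon_P)=o(\sqrt{\varepsilon_P}).$$

Apply (7) to the subsequent draws with $\Lambda=\log\{1/(\alpha p_l)\}$. The wait is $O(\xi_P^{-2})$, which is of lower order. ∎

## C Limitations

The separations concern small margins. At a fixed margin, the common term $\log(1/\alpha)$ dominates as $\alpha\to0$. We have not computed the constants in Theorem 2 or run experiments. The results agree with the ordering reported by Anonymous (2027) but do not predict the size of its gaps.

Theorem 4 concerns medians and excludes sequences whose witness variance vanishes. Theorem 5 is sharp only in the exponent. The banks in § A.3 and § A.5 can be exponentially large.

The lower bounds cover the portfolios defined in § 3. They do not cover bets on blocks of scores, or e-processes formed as an infimum of separate mixtures over the null laws.
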